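\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1} -- }
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sat}{sat}

\title{Necessary and sufficient LMI conditions for robust incremental
analysis of continuous piecewise-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous piecewise-affine systems with additive inputs, with no
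bound on the state or on the input. We construct a sequence of linear matrix
inequality (LMI) problems. One of them is feasible if and only if the system
is incrementally exponentially stable with incremental $\mathcal L_2$-gain
below a given level, robustly with respect to small time-varying
perturbations of its coefficients and regions. No controllability,
observability or non-Zeno assumption is made. In two examples, earlier
sufficient conditions are infeasible while the new bounds converge to the
exact gain.

We then examine the robustness requirement. It is automatic under a
checkable controllability condition. In general it cannot be dropped: even
for contracting systems, no algorithm produces upper bounds that always come
within a fixed factor of the unperturbed gain.
\end{abstract}

\section{Introduction}

Incremental properties compare the trajectories of a system in pairs. The
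incremental $\mathcal L_2$-gain bounds the distance between two outputs by
the distance between the inputs~\cite{Zames}, and is a basis for nonlinear
performance analysis~\cite{FMN}. Incremental exponential stability says that
initial conditions are forgotten at a uniform rate, whatever the
input~\cite{Angeli,LS}. Dissipativity~\cite{Willems} characterizes the gain
through a storage function~\cite{RJ}. To compute with this characterization
one must choose a finite-dimensional family of functions, and it is then
natural to ask what the choice has cost.

For piecewise-affine (PWA) systems, quadratic functions were used
in~\cite{RS,Pavlov}. Waitman, Massioni, Bako, Scorletti and
Fromion~\cite{W16} brought in the piecewise-quadratic technique of~\cite{JR}.
Their Theorem~3.8 gives LMIs that imply both incremental exponential
stability and a bound on the gain. Piecewise-polynomial functions followed
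in~\cite{W19}. Other approaches use differential storage functions that are
quadratic in the variation~\cite{Verhoek}, or incremental quadratic
constraints, see~\cite{Wang} for recent work in discrete time. These results
give sufficient conditions.

Converse results exist in neighboring settings. Giesl and
Hafstein~\cite{GH} show that semidefinite programming finds a contraction
metric on compact sets for smooth periodic systems without inputs. For
linear systems under arbitrary switching, finitely parametrized storage
functions are not conservative~\cite{HH}, and Chesi and Colaneri~\cite{CC}
give necessary and sufficient LMIs for the gain. These LMIs can be applied to
the linear parts of a PWA system. However, they ignore which sequences of
regions the state can visit, and may give an infinite bound for a finite gain.

This paper has two aims. The first is to replace the implication
in~\cite[Theorem~3.8]{W16} by an equivalence. For every continuous PWA system
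with additive input, Theorem~\ref{th:main} gives LMI bounds that converge to
the \emph{robust} incremental gain, that is, the best bound which persists,
together with exponential stability, under sufficiently small time-varying
perturbations of the model. To our knowledge, no such converse was available.
The difficulty is that the state is unbounded, and that large inputs can move
it arbitrarily fast in some directions, possibly with no fast way back. The
second aim is to justify the word ``robust''. The robust and nominal gains of
an incrementally exponentially stable system coincide under a controllability
condition (Proposition~\ref{pr:equal}), whereas no algorithm gives upper
bounds converging to the nominal gain for all systems
(Theorem~\ref{th:undec}). Unlike~\cite{W16}, we do not treat discontinuous
right-hand sides.

Section~\ref{se:prop} defines the properties under study.
Section~\ref{se:main} contains the LMI conditions and the proof of the
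equivalence, and Section~\ref{se:ex} gives examples.
Section~\ref{se:conn} connects the nominal and robust gains.

\subsection*{Notation}
The Euclidean norm and its induced matrix norm are written $|\cdot|$, and
$\|\cdot\|_T$ is the norm of $\mathcal L_2[0,T]$. Inputs are locally square
integrable. We set $\br z=(1+|z|^2)^{1/2}$, $s_+=\max(s,0)$ and
$\sat s=\max(-1,\min(s,1))$. The convex cone generated by a set is denoted by
$\cone$. Homogeneity refers to positive scalars, and gradients are row
vectors. The letter $c$ stands for positive constants that may change from
line to line.

\section{Incremental stability properties}\label{se:prop}

\subsection{Preliminaries}

We consider the system
\begin{equation}\label{eq:sys}
\Sigma:\qquad \dot x=f(x)+Bu,\qquad y=h(x)+Du,
\end{equation}
where $f(x)=A_ix+a_i$ and $h(x)=C_ix+c_i$ on
$X_i=\{x\mid G_ix+g_i\ge0\}$. The polyhedra $X_i$, $i\in\mathcal I$, are
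finite in number, cover $\R^n$, and have nonempty, pairwise disjoint
interiors. We fix points $o_i\in\inte X_i$. The following assumption holds
throughout.

\begin{assumption}\label{as:cont}
The maps $f$ and $h$ are continuous, hence globally Lipschitz.
\end{assumption}

The cones $\{b\mid G_ib\ge0\}$ cover $\R^n$. If $G_ib\ge 0$ and $t\ge0$, then
$f(o_i+tb)=f(o_i)+tA_ib$. Thus $f_\infty(b):=\lim_{t\to\infty}f(tb)/t$ equals
$A_ib$ on this cone, and
\begin{equation}\label{eq:rec}
|f(x+tb)-tf_\infty(b)|\le c(1+|x|)\qquad\text{for all }x,b\text{ and }t\ge0.
\end{equation}
In the spirit of the saturation technique of geometric control~\cite{JK}, let
\[
L_0=\operatorname{im}B,\qquad K_{j+1}=L_j+\cone f_\infty(L_j),\qquad
L_{j+1}=K_{j+1}\cap(-K_{j+1}).
\]
The subspaces $L_j$ increase, so $L_{n+1}=L_n$. Set $L=L_n$ and $K=K_{n+1}$.
Then $K$ is a polyhedral cone, obtained by finitely many polyhedral
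operations, and $K\cap(-K)=L$. Let $\Pi\in\R^{r\times n}$ have orthonormal
rows and kernel $L$; the case $r=0$ is allowed. The cone $\Pi K$ contains no
line. We write
\[
q(x)=(\Pi x,1)\in\R^{r+1}.
\]
The next two lemmas say that the state can move arbitrarily fast along $K$,
and that the rest of its velocity is of order $|q(x)|$. All lemmas of this
section are proved in the appendix.

\begin{lemma}\label{le:steer}
For every $x\in\R^n$ and $k\in K$, there are trajectories of $\Sigma$ starting
at $x$ whose durations tend to zero and whose end points tend to $x+k$.
\end{lemma}

\begin{lemma}\label{le:dec}
One can compute $\kappa>0$ with the following property. For every $i$ and
$x\in X_i$ there is $x'\in X_i$ with $\Pi x'=\Pi x$, $|x'|\le\kappa|q(x)|$ and
$f(x)-f(x')\in K$.
\end{lemma}

\subsection{Nominal and robust incremental gain}

For a bounded measurable $\Delta:\R_+\to\R^{2n\times(r+1)}$, consider
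\[
\Sigma_\Delta:\qquad \dot x=f(x+e)+Bu+d,\qquad y=h(x+e)+Du,\qquad
(e,d)=\Delta(t)q(x).
\]
For small $\Delta$ this is a continuous PWA system whose regions and
coefficients are slightly displaced. The two properties of interest are
\begin{align}
|x(t)-\tilde x(t)|&\le Me^{-\lambda t}|x(0)-\tilde x(0)|
 &&\text{whenever }u=\tilde u,\label{eq:ies}\\
\|y-\tilde y\|_T&\le\gamma\|u-\tilde u\|_T
 &&\text{whenever }x(0)=\tilde x(0),\label{eq:gain}
\end{align}
required for all inputs, all initial states and all $t,T\ge0$.

\begin{definition}[Nominal and robust gain]
System $\Sigma$ is \emph{incrementally exponentially stable} if it
satisfies~\eqref{eq:ies} for some $M,\lambda>0$. Its \emph{nominal gain}
$\eta^*$ is the infimum of the $\gamma\ge0$ for which it
satisfies~\eqref{eq:gain}. Its \emph{robust gain} $\eta^\sharp$ is the infimum
of the $\gamma\ge0$ for which there are $\varepsilon,M,\lambda>0$ such that
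every $\Sigma_\Delta$ with $|\Delta(t)|\le\varepsilon$
satisfies~\eqref{eq:ies} and~\eqref{eq:gain}. An empty infimum is $+\infty$.
\end{definition}

Clearly $\eta^*\le\eta^\sharp$. The conditions of~\cite{W16} bound $\eta^*$.

\subsection{Variations}

As usual in contraction analysis~\cite{LS,FS}, we pass to infinitesimal
differences. The Jacobians $E(t)$ and $E'(t)$ of $e$ and $d$ with respect to
$x$ have norm at most $|\Delta(t)|$.

\begin{lemma}\label{le:var}
Let $x$ be a solution of $\Sigma_\Delta$ with input $u$. Let
$x_\theta,y_\theta$ correspond to the input $u+\theta v$ and the initial state
$x(0)+\theta\xi_0+o(\theta)$. Their right derivatives $\xi,\zeta$ at
$\theta=0$, called a \emph{variation}, exist and satisfy
\begin{equation}\label{eq:var}
\dot\xi=\big(A_\sigma(I+E)+E'\big)\xi+Bv,\qquad \zeta=C_\sigma(I+E)\xi+Dv
\end{equation}
for a measurable $\sigma$ with $x(t)+e(t)\in X_{\sigma(t)}$.
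Property~\eqref{eq:ies} holds if and only if
$|\xi(t)|\le Me^{-\lambda t}|\xi_0|$ for all variations with $v=0$.
Property~\eqref{eq:gain} holds if and only if $\|\zeta\|_T\le\gamma\|v\|_T$
for all variations with $\xi_0=0$.
\end{lemma}

Equation~\eqref{eq:var} is a small perturbation of the switched system
\begin{equation}\label{eq:sw}
\dot\xi=A_\sigma\xi+Bv,\qquad \zeta=C_\sigma\xi+Dv.
\end{equation}
A standard estimate lets us pass from one to the other.

\begin{lemma}\label{le:lin}
Consider a family of systems $\dot\xi=A(t)\xi+Bv$, $\zeta=C(t)\xi+Dv$ on
intervals $[0,T]$. Assume that their coefficients are uniformly bounded, that
their transition matrices are bounded by $Me^{-\lambda(t-s)}$, and that their
gains are at most $\gamma<\eta$. Then there are $\varepsilon_1,\mu,M_1>0$ such
that, after any change of $A(t)$ and $C(t)$ by at most $\varepsilon_1$, the
transition matrices are bounded by $Me^{-\lambda(t-s)/2}$ and
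\[
\|\zeta\|_T^2+\mu\|\xi\|_T^2\le(\eta^2-\mu)\|v\|_T^2+M_1|\xi(0)|^2 .
\]
\end{lemma}

\begin{remark}\label{re:sw}
Suppose that~\eqref{eq:sw} is uniformly exponentially stable, with gain at most
$\gamma$, over all $\sigma$ that occur in~\eqref{eq:var} for small $\Delta$.
Then Lemmas~\ref{le:var} and~\ref{le:lin} give $\eta^\sharp\le\gamma$.
\end{remark}

\section{Incremental analysis of continuous piecewise-affine systems}
\label{se:main}

\subsection{Structure of the storage function}

We look for a function $V(q,\xi)$ of $q=(z,q_0)\in\R^r\times\R$ and
$\xi\in\R^n$, homogeneous of degree zero in $q$ and two in $\xi$. It will be
nonincreasing along $\bar K:=\Pi K\times\{0\}$. It cannot decrease strictly
along $k\in\bar K$ at $q=\pm k$, because of homogeneity. We therefore make it
independent of $q$ on two cones around $\pm\bar K$.

Write $\bar K=\{q\mid \ell_j(q)\ge0,\ 1\le j\le J\}$ with linear forms
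$\ell_j$. They span the dual space, since $\bar K$ contains no line. Put
$\ell=\sum_{j}\ell_j$ and $\ell_0=0$. For an integer $\nu\ge1$, let
\[
\rho(q)=\Big(\frac1{J+2}\sum_{j=0}^J\big(\ell(q)-\ell_j(q)\big)^{2\nu}\Big)^{1/(2\nu)},
\qquad \varphi(q)=\frac{\ell(q)}{\rho(q)}.
\]
The norm $\rho$ is smooth off the origin. It lies between
$(J+2)^{-1/(2\nu)}\rho_\infty$ and $\rho_\infty:=\max_j|\ell-\ell_j|$. On
$\bar K$ we have $0\le\ell_j\le\ell$. Moreover $|\ell|\le\rho_\infty$, with
equality only on $\pm\bar K$. This gives two facts.
\begin{enumerate}
\item[(F1)] $\rho(k)<\ell(k)$ for all $k\in\bar K\setminus\{0\}$.
\item[(F2)] On a compact subset of the unit sphere disjoint from $\pm\bar K$,
there is $c_0>0$ such that $|\varphi|\le1-c_0$ for all large $\nu$.
\end{enumerate}
Divide $\{q\ne0\mid q_0\ge0\}$ into $R_0=\{|\varphi|\le1\}$ and the convex sets
$R_\pm=\{\pm\varphi\ge1\}$. Given polynomials $p_0,p_1,p_2$, and with
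$\hat\xi=\xi/|\xi|$, set
\begin{equation}\label{eq:V}
\begin{aligned}
V_0(q,\xi)&=|\xi|^2\big[p_0(\hat\xi)+\varphi\,p_1(\hat\xi)
 +(1-\varphi^2)\,p_2(q/\rho(q),\hat\xi)\big],\\
V_\pm(q,\xi)&=|\xi|^2\big[p_0(\hat\xi)\pm p_1(\hat\xi)\big],
\end{aligned}
\end{equation}
with value zero at $\xi=0$. Each $V_\alpha$ is $C^1$ for $q\neq0$. The function
$V$ equal to $V_\alpha$ on $R_\alpha$ is locally Lipschitz, since it is
obtained from $V_0$ by replacing $\varphi$ with $\sat\varphi$. As
in~\cite{FS}, it induces a function of two states,
\begin{equation}\label{eq:S}
S(x,\tilde x)=\inf_{\psi}\int_0^1V\big(q(\psi(\theta)),\psi'(\theta)\big)\,d\theta,
\end{equation}
where $\psi$ runs over the Lipschitz curves from $x$ to $\tilde x$.

\subsection{A necessary and sufficient condition}

With $V_\alpha$ evaluated at $q=(\Pi x,q_0)$, define
\begin{align*}
H_{i\alpha}={}&v_0^2\big[\partial_zV_\alpha\,\Pi(A_ix+q_0a_i)
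 +\partial_\xi V_\alpha\,A_i\xi\big]+v_0\,\partial_\xi V_\alpha\,Bv\\
 &+|v_0C_i\xi+Dv|^2-\eta^2|v|^2 .
\end{align*}
We impose the following inequalities for $\rho(q)=1$ and $|\xi|=1$, for all
$i\in\mathcal I$ and $\alpha\in\{-,0,+\}$, and for all $k$ in a finite set of
nonzero generators of $\Pi K$:
\begin{align}
V_\alpha&>0&&\text{for }q\in R_\alpha,\label{eq:P}\\
-\partial_zV_0\,k&>0&&\text{for }q\in R_0,\label{eq:M}\\
-H_{i\alpha}&>0&&\text{for }q\in R_\alpha,\ G_ix+q_0g_i\ge0,\
 |x|^2\le\kappa^2|q|^2,\ v_0^2+|v|^2=1.\label{eq:D}
\end{align}
On $\rho=1$ we have $\partial\rho=\partial(\rho^{2\nu})/(2\nu)$. Hence each
condition says that a polynomial $F$ is positive on a compact set defined by
polynomial inequalities $F_j\ge0$. We include a redundant ball constraint among
the $F_j$. The condition \emph{holds at order} $N$ if
\[
F=\epsilon+s_0+\sum_js_jF_j
\]
for some $\epsilon>0$ and sums of squares $s_j$ of degree at most $2N$. By
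Putinar's theorem~\cite{Putinar}, a polynomial is positive on such a set if
and only if it has this representation for some $N$. For fixed $\nu$ and fixed
degrees, these identities form an LMI problem in $\eta^2$, the margins
$\epsilon$, the coefficients of $p_0,p_1,p_2$ and the Gram matrices of the
$s_j$.

\begin{theorem}\label{th:main}
Let system~\eqref{eq:sys} satisfy Assumption~\ref{as:cont} and let $\eta>0$.
Then the following are equivalent:
\begin{enumerate}[(i)]
\item $\eta^\sharp<\eta$;
\item for some integers $1\le\nu\le N$, there are polynomials $p_0,p_1,p_2$ of
degree at most $N$ such that~\eqref{eq:P}--\eqref{eq:D} hold at order $N$.
\end{enumerate}
Hence the infimum $\eta_N$ of the values $\eta$ feasible at a given $N$
decreases to $\eta^\sharp$. Moreover, under (ii) there are
$m_1,m_2,\mu,\varepsilon>0$ such that
$m_1|x-\tilde x|^2\le S(x,\tilde x)\le m_2|x-\tilde x|^2$ and
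\begin{equation}\label{eq:diss}
\big[S(x,\tilde x)\big]_0^T\le(\eta^2-\mu)\|u-\tilde u\|_T^2
 -\|y-\tilde y\|_T^2-\mu\|x-\tilde x\|_T^2
\end{equation}
along all pairs of trajectories of every $\Sigma_\Delta$ with
$|\Delta(t)|\le\varepsilon$.
\end{theorem}

\begin{proof}[Proof of sufficiency]
Assume (ii).

\step{Norm bounds}
Condition~\eqref{eq:P} and homogeneity give
$m_1|\xi|^2\le V\le m_2|\xi|^2$. The bounds on $S$ follow from Jensen's
inequality and from the choice of a segment in~\eqref{eq:S}.

\step{Robust differential inequality}
We claim that there are $\varepsilon,\mu>0$ such that
\begin{equation}\label{eq:rob}
\partial_zV_\alpha(q(x),\xi)\,\Pi\big(f(x+e)+d\big)
+\partial_\xi V_\alpha(q(x),\xi)\,\dot\xi+|\zeta|^2-\eta^2|v|^2
\le-\mu(|\xi|^2+|v|^2)
\end{equation}
whenever $q(x)\in R_\alpha$, $x+e\in X_i$, $|e|,|d|\le\varepsilon|q(x)|$ and
$|E|,|E'|\le\varepsilon$. Here $\dot\xi$ and $\zeta$ stand for the right-hand
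sides of~\eqref{eq:var} with $\sigma=i$.

Apply Lemma~\ref{le:dec} to $x+e$ to get a point $x'$. By~\eqref{eq:M}, and
since $\partial_zV_\pm=0$, it suffices to prove~\eqref{eq:rob} with $f(x')$ in
place of $f(x+e)$. By homogeneity we may take $\xi=v_0\hat\xi$ with
$|\hat\xi|=1$, $v_0\ge0$ and $v_0^2+|v|^2=1$. Suppose that the inequality fails
along a sequence with $\varepsilon,\mu\to0$. We may assume $i$ and $\alpha$
fixed. The vectors $(x',1)/\rho(q(x))$ are bounded, and
$|q(x')-q(x)|\le\varepsilon|q(x)|$. A subsequence of the normalized data
therefore converges to a point of the set in~\eqref{eq:D}, and
$H_{i\alpha}\ge0$ at that point. This contradiction proves the claim.

\step{Dissipation inequality}
Along a variation, $V$ and the $V_\alpha$ are absolutely continuous in time.
The derivatives of $V$ and $V_\alpha$ agree almost everywhere on the set where
the functions agree. As $\Pi B=0$, \eqref{eq:rob} gives
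\begin{equation}\label{eq:dV}
\tfrac{d}{dt}V(q(x),\xi)\le(\eta^2-\mu)|v|^2-|\zeta|^2-\mu|\xi|^2 .
\end{equation}
The norm bounds and Lemma~\ref{le:var} now yield~\eqref{eq:ies}
and~\eqref{eq:gain}, uniformly in $\Delta$, with $\gamma^2=\eta^2-\mu$. This
proves (i).

Finally, let $\psi$ join $x(0)$ to $\tilde x(0)$, and let $x_\theta$ start at
$\psi(\theta)$ with input $u+\theta(\tilde u-u)$. The curve
$\theta\mapsto x_\theta(T)$ is Lipschitz and joins $x(T)$ to $\tilde x(T)$.
Lemma~\ref{le:var} applies for almost every $\theta$, with $v=\tilde u-u$.
Integrate~\eqref{eq:dV} in $t$ and $\theta$, apply Jensen's inequality to the
terms $|\zeta|^2$ and $|\xi|^2$, and take the infimum over $\psi$. This
gives~\eqref{eq:diss}.
\end{proof}

\subsection{Intermediary results}

For necessity we start from an available storage~\cite{Willems} and use
robustness to smooth it, as in the converse Lyapunov theorems
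of~\cite{CLS,TP}. The fast motions and the behavior at infinity require
additional steps. In this subsection and the next, $\eta>\eta^\sharp$ and
\[
w_i(\xi,v)=\eta^2|v|^2-|C_i\xi+Dv|^2 .
\]

Let $\mathcal K\subseteq\R^n$ be a convex cone. An
\emph{$(\varepsilon,\mathcal K)$-path} is a piecewise absolutely continuous
function $x$ on an interval $[0,T]$, together with an input $u$ and measurable
$\sigma,e,d$. It has finitely many jumps, possibly at $0$ or $T$, all in
$\mathcal K$. Between jumps it satisfies
\[
\dot x=f(x+e)+Bu+d,\qquad x+e\in X_\sigma,\qquad
\operatorname*{ess\,sup}_t\frac{|e|+|d|}{|q(x)|}<\varepsilon .
\]
For $\mu>0$, define
\begin{equation}\label{eq:U}
U_{\varepsilon,\mathcal K}(x,\xi_0)
=\sup\int_0^T\big[\mu(|\xi|^2+|v|^2)-w_\sigma(\xi,v)\big]dt .
\end{equation}
The supremum is over all such paths starting at $x$ and all $v$, and $\xi$
solves~\eqref{eq:sw} from $\xi_0$.

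Suppose that $U=U_{\varepsilon,\mathcal K}$ is at most $M_1|\xi|^2$. For a
fixed path, the supremum over $v$ is then a quadratic form in $\xi_0$ lying
between $0$ and $M_1|\xi_0|^2$. Thus $U$ is nonnegative, homogeneous of degree
two in $\xi$, and
\begin{equation}\label{eq:lip}
|U(x,\xi)-U(x,\xi')|\le M_1|\xi-\xi'|\,(|\xi|+|\xi'|).
\end{equation}
Replacing $(x,e)$ by $(x+a,e-a)$, for a small constant $a$, turns a path into
another with the same $\sigma$. With~\eqref{eq:lip}, this shows that $U$ is
jointly lower semicontinuous. By concatenation, along every path,
\begin{equation}\label{eq:dp}
U(x(T),\xi(T))-U(x(0),\xi(0))
\le\int_0^T\big[w_\sigma(\xi,v)-\mu(|\xi|^2+|v|^2)\big]dt .
\end{equation}
In particular $U(x+k,\xi)\le U(x,\xi)$ for $k\in\mathcal K$.

We write $\ell(z)$ for $\ell(z,0)$. On $\Pi K$ it is comparable to $|z|$.
Consider the enlarged convex cones
\[
\cC_\delta=\{k+k'\mid k\in\Pi K,\ k'\in\R^r,\ |k'|\le\delta\,\ell(k)\}.
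\]

\begin{lemma}\label{le:U}
There are $\mu,M_1>0$ such that
$U_{\delta,\Pi^{-1}\cC_\delta}\le M_1|\xi|^2$ for all small $\delta>0$.
\end{lemma}

\begin{proof}
We enlarge the set of paths in three stages.

\step{Paths without jumps}
Take an $(\varepsilon,\{0\})$-path. Replace $e$ by $e+\tau(o_\sigma-x-e)$, and
change $d$ so that $f(x+e)+d$ is unchanged. For small $\tau>0$ the result is
still an $(\varepsilon,\{0\})$-path, and now $x+e\in\inte X_\sigma$. It is a
trajectory of $\Sigma_\Delta$ for
\[
\Delta=\begin{pmatrix}e\\ d\end{pmatrix}\frac{q(x)^T}{|q(x)|^2},
\qquad |\Delta|<\varepsilon .
\]
All its variations solve~\eqref{eq:var} with this same $\sigma$. The class of
perturbations is invariant under time shifts. So, by Lemma~\ref{le:var} and
$\eta>\eta^\sharp$, the linear systems obtained in this way for $\varepsilon$
below some $\varepsilon_0$ satisfy the hypotheses of Lemma~\ref{le:lin}. Their
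coefficients differ from those of~\eqref{eq:sw} by at most $c\varepsilon$. Fix
$\varepsilon\le\varepsilon_0$ with $c\varepsilon\le\varepsilon_1$. Then
$U_0:=U_{\varepsilon,\{0\}}\le M_1|\xi|^2$.

\step{Jumps in $K$}
Apply~\eqref{eq:dp} to $U_0$, with $v=0$, along the trajectories of
Lemma~\ref{le:steer}. Lower semicontinuity gives $U_0(x+k,\xi)\le U_0(x,\xi)$
for $k\in K$. Summing~\eqref{eq:dp} over the pieces of an
$(\varepsilon,K)$-path then shows that
$U_{\varepsilon,K}\le U_0\le M_1|\xi|^2$.

\step{Jumps in the enlarged cone}
The integral in~\eqref{eq:U} depends on the path only through $\sigma$. It
therefore suffices to show that, for small $\delta$, every
$(\delta,\Pi^{-1}\cC_\delta)$-path has the same $\sigma$ as some
$(\varepsilon,K)$-path.

Take $x$ right-continuous and put $z=\Pi x$. Let $k_j+k_j'$ be the jump of $z$
at $t_j$, and $P(t)=\sum_{t_j\le t}k_j'$. Between jumps,
$\frac d{dt}\ell(z)\ge-c\br z$ by Lemma~\ref{le:dec}. At $t_j$, $\ell(z)$
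increases by at least $\ell(k_j)/2$ if $\delta$ is small. Since
$|k_j'|\le\delta\ell(k_j)$, we obtain for all $s,t$
\begin{equation}\label{eq:tv}
|P(t)-P(s)|\le c\delta\Big(\br{z(s)}+\br{z(t)}+\Big|\int_s^t\br z\Big|\Big),
\end{equation}
with $c$ independent of $\delta$ and of the path. With this same $c$, define
componentwise, by McShane's formula~\cite{McShane},
\[
Q(t)=\inf_{0\le s\le T}\Big[P(s)+c\delta\Big(\br{z(s)}
 +\Big|\int_s^t\br z\Big|\Big)\Big].
\]
The choice $s=t$ and inequality~\eqref{eq:tv} show that each component of $Q-P$
is at most $c\delta\br z$ in absolute value. The function $Q$ is Lipschitz, and
each component of $\dot Q$ obeys the same bound almost everywhere. Now set
\[
\hat x=x-\Pi^T(P-Q),\qquad \hat e=e+\Pi^T(P-Q),\qquad \hat d=d+\Pi^T\dot Q .
\]
The jumps of $\hat x$ lie in $K$, and $\hat x+\hat e=x+e$. For small $\delta$
this is an $(\varepsilon,K)$-path with the same $\sigma$.
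\end{proof}

Fix such a $\delta$, small enough that $\ell>0$ on $\cC_\delta\setminus\{0\}$.
The function $U=U_{\delta,\Pi^{-1}\cC_\delta}$ is invariant along $L$, so we
regard it as a function of $(z,\xi)$. Put
\[
\cC=\cC_{\delta/2},\qquad \Omega=\inte\cC\cup(-\inte\cC).
\]
Then $\Omega$ contains every nonzero vector of $\pm\Pi K$. Given $\Gamma>0$,
call a triple $(z,\omega,i)$ \emph{admissible} if $|\omega|\le\Gamma\br z$ and
some $x'\in X_i$ satisfies
\[
|\Pi x'-z|+|\Pi f(x')-\omega|\le\delta\br z/2 .
\]

\begin{lemma}\label{le:W}
For every $\Gamma$ there is $W(z,\xi)\ge0$, homogeneous of degree two in $\xi$
and smooth for $\xi\ne0$, such that:
\begin{enumerate}[(a)]
\item on $|\xi|=1$, each partial derivative that is of order $j\geq0$ in $z$ is
$O(\br z^{-j})$;
\item $W(z+k,\xi)\le W(z,\xi)$ for $k\in\cC$;
\item for all admissible triples, all $\xi\ne0$ and all $v$,
\begin{equation}\label{eq:W}
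\partial_zW\,\omega+\partial_\xi W(A_i\xi+Bv)
\le w_i(\xi,v)-\tfrac\mu2(|\xi|^2+|v|^2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varrho$ be a smooth probability density supported in
$\{|a|\le1,\ |b|\le1\}$. For small $\tau>0$ put
\[
W(z,\xi)=\int U\big(z+\tau\br z a,\ \xi+\tau|\xi|b\big)\varrho(a,b)\,da\,db .
\]
Taking the arguments of $U$ as integration variables and differentiating the
kernel gives smoothness and (a). Adding $k\in\cC$ to $z$ changes the first
argument of $U$ by $k$ plus a vector of norm at most $\tau|k|$. This change lies
in $\cC_\delta$ for small $\tau$, which gives (b).

For (c), consider the curves $z_a(t)=z+t\omega+\tau\br{z+t\omega}a$. Each is the
projection of the solution of $\dot x=f(x+e)+d$ with
\[
x(0)=x'+\Pi^T(z_a(0)-\Pi x'),\qquad e=x'-x,\qquad
d=\Pi^T(\dot z_a-\Pi f(x')).
\]
Here $|e|+|d|\le(\delta/2+\tau+\tau\Gamma)\br z+O(t)$. If $\tau$ is small in
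terms of $\delta$ and $\Gamma$, this is a $(\delta,\{0\})$-path with $\sigma=i$
on a short interval independent of $a$. Apply~\eqref{eq:dp} to it, with constant
$v$ and initial value $\xi+\tau|\xi|b$. Put $\xi_t=\xi+t(A_i\xi+Bv)$. At time
$t$, the solution of~\eqref{eq:sw} differs from $\xi_t+\tau|\xi_t|b$ by at most
$c\tau t(|\xi|+|v|)+O(t^2)$. Using~\eqref{eq:lip} and averaging over $(a,b)$, we
get
\[
W(z+t\omega,\xi_t)-W(z,\xi)
\le t\big[w_i(\xi,v)-(\mu-c\tau)(|\xi|^2+|v|^2)\big]+O(t^2).
\]
Choose $c\tau\le\mu/2$, divide by $t$ and let $t\downarrow0$.
\end{proof}

The function $W$ need not have a limit along rays. The next lemma repairs this
at an arbitrarily small cost.

\begin{lemma}\label{le:hom}
For every $\Lambda\ge1$ there is $\widetilde W(z,\xi)\ge0$, homogeneous of
degree two in $\xi$ and smooth for $\xi\ne0$, such that, with $c$ independent
of $\Lambda$:
\begin{enumerate}[(a)]
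\item if $x\in X_i$, $z=\Pi x$, $|x|\le2\kappa\br z$ and $\omega=\Pi f(x)$, then
$\widetilde W$ satisfies~\eqref{eq:W} with $\mu/2-c/\Lambda$ in place of $\mu/2$;
\item for $k\in\Pi K$, $\partial_z\widetilde W\,k\le c|k||\xi|^2/(\Lambda\br z)$
everywhere, and $\partial_z\widetilde W\,k\le0$ for $z\in\Omega$;
\item for large $|z|$, $\widetilde W$ equals a function that is homogeneous of
degree zero in $z$ and whose $z$-gradient vanishes on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
The triples in (a) satisfy $|\omega|\le\Gamma\br z/2$ for some $\Gamma$
depending only on the system. They are admissible. Take the corresponding $W$.
If $r=0$ there is nothing more to do, so let $r\ge1$.

\step{A homogeneous limit}
By Lemma~\ref{le:W}(a) and the Arzel\`a--Ascoli theorem, a subsequence of
\[
\frac1j\int_0^jW(e^sz,\xi)\,ds,\qquad j\to\infty,
\]
converges with all derivatives, locally uniformly on $\{z\ne0,\ \xi\ne0\}$, to a
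function $\bar W$. Scaling $z$ by a fixed factor changes the average by
$O(1/j)$, so $\bar W$ is homogeneous of degree zero in $z$. By
Lemma~\ref{le:W}(b), $\bar W$ is nonincreasing along $\cC$, and
\begin{equation}\label{eq:sign}
\bar W\le W\ \text{ for }z\in\cC,\qquad \bar W\ge W\ \text{ for }z\in-\cC .
\end{equation}
For $z\in\Omega$, the linear form $\partial_z\bar W(z,\xi)$ is nonpositive on
$\cC$. By Euler's identity it vanishes at $\pm z$, and one of these points is
interior to $\cC$. Hence it is zero.

\step{The inequality at infinity}
Let $(z,\omega,i)$ be as in (a). Write $x=x^\circ+b$, with $G_ib\ge0$ and
$x^\circ$ in a fixed bounded subset of $X_i$. For $\lambda\ge1$ the point
$x'=x^\circ+\lambda b\in X_i$ satisfies
\[
|\Pi x'-\lambda z|+|\Pi f(x')-\lambda\omega|\le c\lambda .
\]
Thus there is $R\ge1$ such that $(\lambda z,\lambda\omega,i)$ is admissible
whenever $|z|\ge R$ and $\lambda\ge1$. By averaging, $\bar W$
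satisfies~\eqref{eq:W} for the triples in (a) with $|z|\ge R$.

\step{Interpolation}
Choose a smooth positive function $\mathsf r$ on $\R^r\setminus\{0\}$,
homogeneous of degree one and equal to $|\ell|$ on $\pm\cC$. Choose $R'$ such
that $\mathsf r(z)\ge R'$ implies $|z|\ge R$. Let $\chi_0$ be smooth and
nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
\[
\chi(z)=\chi_0\big(\Lambda^{-1}\log(\mathsf r(z)/R')\big),\qquad
\widetilde W=(1-\chi)W+\chi\bar W .
\]
Then (c) holds. The gradient of $\widetilde W$ is a convex combination of those
of $W$ and $\bar W$, plus the term $(\bar W-W)\partial\chi$. This term has norm
at most $c|\xi|^2/(\Lambda\br z)$, which gives (a) and the first part of (b).
For $k\in\Pi K$, the derivative $\partial\chi\,k$ is nonnegative on $\inte\cC$
and nonpositive on $-\inte\cC$. With~\eqref{eq:sign}, this gives the second part
of (b).
\end{proof}

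\subsection{Necessity of the conditions}

\begin{proof}[Proof of necessity in Theorem~\ref{th:main}]
Regard $\widetilde W$ as the function $\widetilde W(z/q_0,\xi)$ of $q=(z,q_0)$.
By Lemma~\ref{le:hom}(c) it extends smoothly across $q_0=0$, away from the
origin. Its $q$-gradient vanishes on an open conic neighborhood $\mathcal N$ of
$\pm\bar K\setminus\{0\}$, which depends on $\Lambda$. Put
\[
V=\widetilde W+\beta(2-\sat\varphi)|\xi|^2 .
\]
We choose $\beta$, $\Lambda$ and $\nu$, in this order.

\step{Strict inequalities}
Condition~\eqref{eq:P} holds for every $\beta>0$. We have
$|\partial\varphi|\le c/|q|$ uniformly in $\nu$, so the second term of $V$
changes $H_{i\alpha}$ by at most $c\beta$ on the set in~\eqref{eq:D}.
Lemma~\ref{le:hom}(a) bounds the contribution of the first term at points with
$q_0>0$. It also does so at a point $(x,0)$ of that set. Indeed, this point is
the limit of $(o_i+\lambda x,1)/\lambda$, and $o_i+\lambda x$ satisfies the
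hypothesis of Lemma~\ref{le:hom}(a) for large $\lambda$. Hence
\[
H_{i\alpha}\le-\mu/2+c/\Lambda+c\beta .
\]
Here we used that $H_{i\alpha}$ is continuous and even in $(v_0,v)$. Fix $\beta$
with $c\beta\le\mu/4$. Then~\eqref{eq:D} holds for all large $\Lambda$.

For $k\in\bar K\setminus\{0\}$, the inequality $|\partial\rho\,k|\le\rho(k)$
gives
\[
\partial\varphi\,k\ge\frac{\ell(k)-|\varphi(q)|\rho(k)}{\rho(q)} .
\]
By (F1) this is positive on $R_0$. With Lemma~\ref{le:hom}(b), we
obtain~\eqref{eq:M} where $z\in\Omega$. The unit vectors $q$ with
$z\notin\Omega$ form a compact set disjoint from $\pm\bar K$. By (F1) and (F2),
$\partial\varphi\,k\ge c'|k|/|q|$ for $z\notin\Omega$ and all large $\nu$, with
$c'>0$ independent of $\nu$ and $\Lambda$. Fix $\Lambda$ so large that also
$c/\Lambda<\beta c'$. Then~\eqref{eq:M} holds everywhere. Finally, by (F2), take
$\nu$ so large that $R_\pm\subset\mathcal N$.

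\step{Polynomial approximation}
The sets $R_\pm$ are convex, so on them $V$ is a function $V_\pm$ of $\xi$
alone. If one of them is empty, take the corresponding function to be zero. For
$|\xi|=1$ put
\[
p_0=\frac{V_++V_-}2,\qquad p_1=\frac{V_+-V_-}2,\qquad
p_2=\frac{V-p_0-\varphi p_1}{1-\varphi^2}\quad(|\varphi|<1).
\]
Near a point where $\varphi=1$, we have $V=V_++\beta(1-\varphi)$ in $R_0$, so
that $p_2=(p_1+\beta)/(1+\varphi)$. Likewise $p_2=-(p_1+\beta)/(1-\varphi)$ near
$\varphi=-1$. Thus $p_2$ extends smoothly to a neighborhood of the compact set
$\{q\in R_0,\ \rho(q)=1,\ |\xi|=1\}$, and $V$ has the form~\eqref{eq:V} with
smooth functions $p_0,p_1,p_2$.

Conditions~\eqref{eq:P}--\eqref{eq:D} are strict, are posed on compact sets, and
involve only first derivatives. They persist when $p_0,p_1,p_2$ are replaced by
polynomials that are close enough in $C^1$. Putinar's theorem then gives (ii)
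for large $N$.
\end{proof}

\begin{remark}
With $h=0$ and $D=0$, Theorem~\ref{th:main} characterizes robust incremental
exponential stability alone. Sufficient conditions for the nominal property are
given in~\cite[Theorem~3.5]{W16}.
\end{remark}

\begin{remark}[Comparison with piecewise-quadratic functions]\label{re:pwq}
Let $S$ be any continuous storage function of $\Sigma$ for the supply rate
$\eta^2|u-\tilde u|^2-|y-\tilde y|^2$. Apply an input from Lemma~\ref{le:steer}
to both trajectories. Their difference changes by an amount that vanishes with
the duration, so $S(x+k,\tilde x+k)\le S(x,\tilde x)$ for $k\in K$. Equality
holds for $k\in L$.

In~\cite{W16}, $S=(x-\tilde x)^TP_i(x-\tilde x)$ on $X_i\times X_i$. Suppose
that $X_i\cap X_j$ has dimension $n-1$. If its hyperplane is transversal to $L$,
translating a close pair of states across it gives $P_i=P_j$. Otherwise the two
forms agree on $L$, by continuity. So all the forms $P_i$ agree on $L$. If every
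such hyperplane is transversal, they coincide. The LMIs
of~\cite[Theorem~3.8]{W16} then imply~\eqref{eq:P} and~\eqref{eq:D} for every
larger $\eta$, with $p_1=p_2=0$ and $p_0$ quadratic. Since the sufficiency proof
uses~\eqref{eq:M} only in non-strict form, $\lim\eta_N=\eta^\sharp$ is at most
their bound. The same comparison is trivial whenever $\eta^\sharp=\eta^*$. We
make no such claim in the remaining cases.
\end{remark}

\section{Examples}\label{se:ex}

Both examples are verified by hand. The first shows the need for non-quadratic
dependence on $\xi$, and the second the need for dependence on the state.

\begin{example}
Consider
\[
\dot x_1=x_2,\qquad \dot x_2=-\max(x_1,10x_1)-2x_2+u,\qquad y=x_1 .
\]
Here $L=\R^2$, and the two modes have stiffness $s\in\{1,10\}$. Take the
continuous, positive definite function $5.6\xi_1^2+2b\xi_1\xi_2+\xi_2^2$, with
$b=3/2$ where $\xi_1\xi_2\ge0$ and $b=1/2$ where $\xi_1\xi_2\le0$. Half its
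derivative along mode $s$ is
\[
-sb\,\xi_1^2+(5.6-2b-s)\xi_1\xi_2-(2-b)\xi_2^2 .
\]
The cross term can be positive only for $(s,b)=(1,3/2)$ and $(10,1/2)$. In these
cases the form is negative definite, since $1.6^2<3$ and $5.4^2<30$.
Thus~\eqref{eq:sw} is exponentially stable under arbitrary switching, and
$\eta^\sharp<\infty$ by Remark~\ref{re:sw}. Proposition~\ref{pr:equal} below
gives $\eta_N\to\eta^*$.

In contrast, there is no continuous storage function that vanishes on the
diagonal and is polynomial on each $X_i\times X_j$. This holds for every $\eta$,
every degree and every refinement of the partition. By Remark~\ref{re:pwq}, such
a function would depend only on $x-\tilde x$. Its quadratic part $P$ at the
origin would satisfy $A_i^TP+PA_i+C_i^TC_i\preceq0$ for both modes. This forces
$0<P_{12}\le2P_{22}$ and
\[
|P_{11}-2P_{12}-sP_{22}|\le2\sqrt{sP_{12}(2P_{22}-P_{12})}\le2\sqrt s\,P_{22},
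\qquad s\in\{1,10\}.
\]
Subtraction gives $9\le2+2\sqrt{10}$, which is false.
\end{example}

\begin{example}
Let $y=(x_1,x_2)$ and
\[
\begin{aligned}
\dot x_1&=-x_1+3\min(x_2,x_3-1)_++u_1,\\
\dot x_2&=-x_2+3\min(x_1,-x_3-1)_++u_2,\qquad \dot x_3=-x_3 .
\end{aligned}
\]
Now $K=L$ is the $(x_1,x_2)$-plane. The restrictions of the $A_i$ to $L$ include
$A=\left(\begin{smallmatrix}-1&3\\0&-1\end{smallmatrix}\right)$ and $A^T$, whose
mean has the eigenvalue $1/2$. So the gain under arbitrary switching is infinite.
By Remark~\ref{re:pwq}, the LMIs of~\cite[Theorems~3.3 and~3.8]{W16} are
infeasible for every $\eta$.

For small $\Delta$, the half-spaces $x_3\ge-1/2$ and $x_3\le1/2$ are forward
invariant. Each trajectory therefore activates at most one of the two nonlinear
terms. The corresponding systems~\eqref{eq:sw} are uniformly stable cascades.
Their impulse responses are dominated entrywise by $e^{At}$ or $e^{A^Tt}$.
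Remark~\ref{re:sw} gives $\eta^\sharp\le|A^{-1}|$. Conversely, with $x_2=u_2=1$
and $x_3(0)$ large, the mode $A$ stays active for as long as we wish. Hence
\[
\lim_{N\to\infty}\eta_N=\eta^\sharp=\eta^*=|A^{-1}|=\frac{3+\sqrt{13}}2 .
\]
\end{example}

\section{Connections between the nominal and robust gains}\label{se:conn}

\subsection{A case of equality}

When every region can be entered along $L$, the switching is unconstrained. The
link between incremental stability and linear time-varying systems is classical,
see~\cite{FSS} for Lur'e systems. We include the version that we need.

\begin{proposition}\label{pr:equal}
Assume that $X_i+L=\R^n$ for all $i$ and that $\Sigma$ is incrementally
exponentially stable. Then~\eqref{eq:sw} is uniformly exponentially stable under
arbitrary switching, and $\eta^\sharp=\eta^*$.
\end{proposition}

\begin{proof}
The assumption implies that $\Pi$ maps $\{b\mid G_ib\ge0\}$ onto $\R^r$. So every
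$z$ is the projection of a point $o_i+b$ with $G_ib\ge0$ and $|b|\le c\br z$. A
ball of fixed radius around that point lies in $\inte X_i$.

Let $\sigma$ be piecewise constant on $[0,T]$. Divide $[0,T]$ into short steps on
which it is constant. At the start of each step, use Lemma~\ref{le:steer} to move
along $L$ to such a point of $X_\sigma$, with negligible duration and error. Then
apply $u=0$. A step of length $\tau$ multiplies $\br z$ by at most $1+c\tau$. The
free motions are therefore bounded independently of the subdivision, and for a
fine subdivision they stay in the balls.

We obtain trajectories that lie in $\inte X_{\sigma(t)}$ outside a set of times
of arbitrarily small measure. Their variations converge to the solutions
of~\eqref{eq:sw}, with outputs converging in $\mathcal L_2[0,T]$. By
Lemma~\ref{le:var}, \eqref{eq:sw} inherits the constants $M,\lambda,\eta^*$ of
$\Sigma$. This extends to measurable $\sigma$ by approximation, and
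Remark~\ref{re:sw} concludes.
\end{proof}

\begin{remark}
Example~1 of~\cite{W16} reports a piecewise-quadratic solution where no quadratic
one exists, which may seem to contradict Remark~\ref{re:pwq}. That system is
continuous only if the switching line is $x_1=0$, and then $L=\R^2$. A quarter
turn in each mode multiplies $|\xi|$ by
$\sqrt5\,e^{-\pi(1+1/\sqrt5)/20}>1$. With that partition,
Proposition~\ref{pr:equal} shows that the system is not incrementally
exponentially stable.
\end{remark}

\subsection{The nominal gain cannot be approximated from above}

We now show that Theorem~\ref{th:main} has no effective analogue for $\eta^*$.
We use the negative solution of Hilbert's tenth problem~\cite{Mat}: the integer
polynomials $Q$ with no zero in positive integers are not recursively
enumerable. Uniform stability of switched linear systems has recently been shown
to be undecidable~\cite{Undec}. The statement below is of a different kind, since
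stability is given and even approximation is impossible.

\begin{theorem}\label{th:undec}
From a nonconstant integer polynomial $Q$ and an integer $R>1$ one can compute a
continuous PWA system~\eqref{eq:sys}, with rational data and
$A_i+A_i^T\preceq-2I$ for all $i$, such that $\eta^*\ge R$ if $Q$ has a zero in
positive integers and $\eta^*\le1$ otherwise. Consequently, no algorithm produces,
for every such system, a sequence of upper bounds on $\eta^*$ whose infimum is
within a fixed factor of $\eta^*$.
\end{theorem}

The proof rests on a lemma. The idea of detecting integers with sines goes back
to Richardson~\cite{Rich}.

\begin{lemma}\label{le:H10}
From $Q$ one can compute a finite set $\mathcal M\ni0$ of rational matrices and
finitely many rational vectors $b_j$, with $|b_j|_1\le1$, such that the following
holds. Some solution of $\dot\chi=M(t)\chi$, $M(t)\in\mathcal M$, starting at the
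first basis vector $\mathbf e_1$, reaches the set $\{\min_jb_j^T\chi>0\}$ if and
only if $Q$ has a zero in positive integers. In that case the set can be reached
at time $1$.
\end{lemma}

\begin{proof}
Let $Q$ have $l$ variables and degree $m$, and let $|Q|$ be the sum of the
absolute values of its coefficients. Consider a control system starting at zero.
It has a clock $\tau$ with $\dot\tau=1$. For $0\le j\le l$ it has the states
$\theta_j,\psi_j,\dot\psi_j,\ddot\psi_j$, and the controls are
$\dot\theta_j,\psi_j^{(3)}\in[-1,1]$. Add as states the integrals of $\psi_j^2$,
$\psi_j(\ddot\psi_j-\tau)$ and $(\ddot\psi_j-\tau)^2$. Writing $\theta_j$ for
$\theta_j(1)$, put
\[
r_j(t)=\psi_j(t)+\theta_j^2(\ddot\psi_j(t)-t),\qquad
E_j=\int_0^1r_j^2\,dt+(\psi_j(1)-\theta_j^2)^2 .
\]
Each $E_j$ is a polynomial in the state at time $1$. With
$P=\prod_{j=0}^l\theta_j$ and $\epsilon=1/(10m|Q|)$, define a target by the strict
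polynomial inequalities
\[
\theta_j>0,\quad \tfrac14<\theta_0<\tfrac13,\quad E_j<\epsilon^2P^{2m+8},\quad
\big|P^mQ(\theta_0/\theta_1,\dots,\theta_0/\theta_l)\big|<P^m/2 .
\]

\step{From a zero to the target}
If $Q(n_1,\dots,n_l)=0$, take $n_0=1$, $\theta_j=1/(\pi n_j)$ and
$\psi_j(t)=\theta_j^2t-\theta_j^3\sin(t/\theta_j)$. Then $E_j=0$ and the target is
reached at time $1$.

\step{From the target to a zero}
In the target, $0<P\le\theta_j\le1$. Solving
$\theta_j^2\ddot\psi_j+\psi_j=\theta_j^2t+r_j$ gives
\[
\psi_j(1)-\theta_j^2=-\theta_j^3\sin(1/\theta_j)
+\theta_j^{-1}\int_0^1\sin\big((1-t)/\theta_j\big)r_j(t)\,dt .
\]
Hence $|\sin(1/\theta_j)|\le2\theta_j^{-4}\sqrt{E_j}\le2\epsilon P^m$. So
$|1/\theta_j-\pi n_j|\le\pi\epsilon P^m$ for some positive integers $n_j$, with
$n_0=1$. It follows that $|\theta_0/\theta_j-n_j|\le2\epsilon P^{m-1}$. Both
$\theta_0/\theta_j$ and $n_j$ lie in $[0,1/P]$, and on $[0,1/P]^l$ we have
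$|\nabla Q|_1\le m|Q|P^{1-m}$. Thus $|Q(n_1,\dots,n_l)|<1/2+1/5$, and this integer
is zero.

\step{Linearization}
Give $\tau,\theta_j,\ddot\psi_j$ weight $1$, give $\dot\psi_j,\psi_j$ weights $2,3$,
and give the three integrals weights $7,5,3$. Rescaling time by a factor multiplies
each state by that factor to the power of its weight. Make the target inequalities
weighted homogeneous using powers of $\tau$, and add $\tau>0$. The new target is
reachable at some time exactly when the old one is reachable at time $1$.

Differentiation lowers the weight. Let $\chi$ be the vector of all monomials up to
the largest weight occurring in the target, with the constant monomial first. It
obeys a linear equation whose matrix is affine in the controls, and the target
inequalities are linear in $\chi$. Let $\mathcal M$ consist of $0$ and the matrices
at the vertices of the control cube. Since the target is open, approximation by
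chattering shows that piecewise constant vertex controls suffice. The zero matrix
only inserts pauses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undec}]
Let $\Lambda$ be an integer bound on the induced $\infty$-norms of the matrices in
$\mathcal M$, and let $\Theta>0$. Consider the state $x=(\chi,\omega,\alpha,a,p)$ and
the system
\begin{gather*}
\dot\chi=\omega,\qquad \dot\omega=u_1,\qquad
\dot\alpha=\Lambda\alpha+\min_{M\in\mathcal M}|\omega-M\chi|_\infty,\\
\dot a=u_2,\qquad \dot p=\min(a,g_{\rm in})_+,\qquad
y=\tfrac12\min(\Theta p,g_{\rm out})_+,
\end{gather*}
where
\[
g_{\rm in}=\min\big(\chi_1,\ \alpha-|\chi-\chi_1\mathbf e_1|_\infty\big),\qquad
g_{\rm out}=\min_jb_j^T\chi-\alpha .
\]
These maps are continuous, piecewise linear and homogeneous of degree one, and a
rational polyhedral description can be computed.

\step{$Q$ has no zero}
Suppose that $g_{\rm in}>0$ at $t_0$ and $g_{\rm out}>0$ at some $t_1\ge t_0$. Let
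$M(t)$ be a measurable minimizer in the equation for $\alpha$. Solve
$\dot\chi^*=M(t)\chi^*$ from $\chi^*(t_0)=\chi_1(t_0)\mathbf e_1$. Gronwall's lemma
gives $|\chi-\chi^*|_\infty\le\alpha$ on $[t_0,t_1]$. Hence $b_j^T\chi^*(t_1)>0$ for
all $j$, contrary to Lemma~\ref{le:H10}. So $g_{\rm out}(t)>0$ implies $p(t)=p(0)$,
and $y=\frac12\min(\Theta p(0),g_{\rm out})_+$ at all times. Two trajectories with
the same initial state thus satisfy $|y-\tilde y|\le|x-\tilde x|$.

\step{$Q$ has a zero}
Let $\chi$ rest at $\mathbf e_1$ on $[0,1]$, move to the target on $[1,2]$, and rest
on $[2,3]$. For small $\alpha(0)>0$ we have $g_{\rm in}>0$ on $[0,1]$ and
$g_{\rm out}>0$ on $[2,3]$. This remains true when $\omega=\dot\chi$ is replaced by a
smooth function close to it in $\mathcal L_1$, which defines $u_1$ and $\omega(0)$.
Take $a(0)=p(0)=0$. The input $u_2=0$ gives $y=0$. For small $s>0$, the input
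$\tilde u_2=s\mathbf 1_{[0,1]}$ gives $\tilde p\ge s/2$ after time $1$, and so
$\tilde y\ge\Theta s/4$ on $[2,3]$.

\step{Contraction}
Let $\lambda$ be an integer that exceeds the Lipschitz constant of the vector field by
at least one. It does not depend on $\Theta$. Subtract $\lambda x$ from the vector
field. By homogeneity, the new trajectories $(u,x,y)$ are the old ones multiplied by
$e^{-\lambda t}$. Now $A_i+A_i^T\preceq-2I$ and $|B|=1$, so
$\|x-\tilde x\|_T\le\|u-\tilde u\|_T$ for equal initial states. In the first case
$\eta^*\le1$. In the second, $\eta^*\ge\Theta e^{-3\lambda}/4$, which exceeds $R$ for
$\Theta=4R\cdot27^\lambda$.

Finally, suppose that an algorithm as in the statement exists, and take $R$ larger than
its factor. It would output a bound below $R$ exactly when $Q$ has no zero. This would
enumerate those polynomials, which is impossible.
\end{proof}

\section{Concluding remarks}

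For continuous PWA systems with additive inputs, robust incremental exponential
stability with a prescribed strict gain bound is equivalent to the feasibility of one
of a sequence of LMI problems. The resulting bounds converge to the nominal gain when it
equals the robust one, and no algorithm achieves this for all systems.

Several questions remain. The proof gives no estimate of the order $N$, and the size of
the LMIs grows quickly with $N$ and $n$; their numerical behavior has not been studied
here. It would also be useful to treat discontinuous vector fields, and to find wider
conditions under which $\eta^\sharp=\eta^*$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:steer}]
Let $\mathcal F$ be the set of vectors $k$ with the stated property for every $x$. For a
fixed input, the flow over a time $T$ is Lipschitz with constant $e^{cT}$, whatever that
input is. By concatenation, $\mathcal F$ is closed under addition. Constant inputs $u/T$
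with $T\to0$ show that $L_0\subseteq\mathcal F$.

Assume $L_j\subseteq\mathcal F$ and let $b\in L_j$. Translate the state by $b/T$, apply
$u=0$ for a time $T$, and translate by $-b/T$. The two translations can be carried out
with arbitrarily small duration and error. The ideal end point is $p(T)$, where $p(0)=x$
and, by~\eqref{eq:rec},
\[
\dot p=f(p+b/T)=f_\infty(b)/T+O(1+|p|).
\]
So $p(T)\to x+f_\infty(b)$ as $T\to0$. Since $f_\infty$ is homogeneous,
$K_{j+1}\subseteq\mathcal F$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:dec}]
For each $i$ and each closed orthant $O\subseteq\R^r$, the cone
\[
\{(x,q_0)\mid G_ix+q_0g_i\ge0,\ q_0\ge0,\ \Pi x\in O\}
\]
is finitely generated, and $|(\Pi x,q_0)|_1$ is linear on it. The generators on which this
function vanishes are of the form $(b,0)$ with $b\in L$ and $G_ib\ge0$. Scale the other
generators so that it equals one.

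Given $x\in X_i$, expand $(x,1)$ in the generators of such a cone. The coefficients of the
generators of the second kind add up to $|q(x)|_1$. Their contribution is $(x',1)$ with
$x'\in X_i$ and $|x'|\le\kappa|q(x)|$, where $\kappa$ is $\sqrt{r+1}$ times the largest
norm of a scaled generator. The remainder $b=x-x'$ lies in $L$ and satisfies $G_ib\ge0$.
Hence $f(x)-f(x')=A_ib=f_\infty(b)\in K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:var}]
Put $F(t,x)=f(x+e)+d$. For each $t,x,\xi$ there is a least index $i$ such that
$x+e+\theta(I+E)\xi\in X_i$ for all small $\theta\ge0$. So the directional derivative
$F'(t,x;\xi)=(A_i(I+E)+E')\xi$ exists. It is Lipschitz in $\xi$, because $F$ is Lipschitz
in $x$. Let $\xi$ solve $\dot\xi=F'(t,x(t);\xi)+Bv$ from $\xi_0$. By Gronwall's lemma,
$|(x_\theta-x)/\theta-\xi|$ is bounded on $[0,T]$ by a constant times
\[
o(1)+\int_0^T\Big|\frac{F(t,x+\theta\xi)-F(t,x)}\theta-F'(t,x;\xi)\Big|dt .
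\]
This tends to zero by dominated convergence. The derivative of the output is given by the
same index $i$, which proves~\eqref{eq:var}. The bounds~\eqref{eq:ies} and~\eqref{eq:gain}
pass to variations by taking limits. Conversely, they are recovered by integrating
variations along the segment joining the two initial states or the two inputs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lin}]
Gronwall's lemma gives the transition bound when $\varepsilon_1\le\lambda/(2M)$. Young's
convolution inequality then gives $\|\xi\|_T\le c(|\xi(0)|+\|v\|_T)$. Treating the changes
in $A$ and $C$ as forcing terms of norm at most $\varepsilon_1\|\xi\|_T$, we get
\[
\|\zeta\|_T\le(\gamma+c\varepsilon_1)\|v\|_T+c|\xi(0)| .
\]
The constants do not depend on $T$ or on the member of the family. Choose
$\gamma+c\varepsilon_1<\eta$, square both inequalities, and take $\mu$ small and $M_1$
large.
\end{proof}

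\begin{thebibliography}{99}\small
\bibitem{Angeli} D.~Angeli. A Lyapunov approach to incremental stability properties.
\emph{IEEE Trans. Automat. Control}, 47(3), 2002.
\bibitem{CC} G.~Chesi and P.~Colaneri. Homogeneous rational Lyapunov functions for
performance analysis of switched systems with arbitrary switching and dwell time
constraints. \emph{IEEE Trans. Automat. Control}, 62(10), 2017.
\bibitem{CLS} F.~H. Clarke, Yu.~S. Ledyaev and R.~J. Stern. Asymptotic stability and
smooth Lyapunov functions. \emph{J. Differential Equations}, 149, 1998.
\bibitem{FS} F.~Forni and R.~Sepulchre. A differential Lyapunov framework for contraction
analysis. \emph{IEEE Trans. Automat. Control}, 59(3), 2014.
\bibitem{FMN} V.~Fromion, S.~Monaco and D.~Normand-Cyrot. The weighted incremental norm
approach: from linear to nonlinear $H_\infty$ control. \emph{Automatica}, 37(10), 2001.
\bibitem{FSS} V.~Fromion, M.~G. Safonov and G.~Scorletti. Necessary and sufficient
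conditions for Lur'e system incremental stability. \emph{European Control Conf.}, 2003.
\bibitem{GH} P.~Giesl and S.~Hafstein. Construction of a CPA contraction metric for
periodic orbits using semidefinite optimization. \emph{Nonlinear Anal.}, 86, 2013.
\bibitem{HH} K.~Hirata and J.~P. Hespanha. $\mathcal L_2$-induced gain analysis of switched
linear systems via finitely parametrized storage functions. \emph{American Control Conf.},
2010.
\bibitem{JR} M.~Johansson and A.~Rantzer. Computation of piecewise quadratic Lyapunov
functions for hybrid systems. \emph{IEEE Trans. Automat. Control}, 43(4), 1998.
\bibitem{JK} V.~Jurdjevic and I.~Kupka. Polynomial control systems. \emph{Math. Ann.}, 272,
1985.
\bibitem{LS} W.~Lohmiller and J.-J.~E. Slotine. On contraction analysis for non-linear
systems. \emph{Automatica}, 34(6), 1998.
\bibitem{Mat} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
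\bibitem{McShane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math.
Soc.}, 40, 1934.
\bibitem{Pavlov} A.~Pavlov, A.~Pogromsky, N.~van de Wouw and H.~Nijmeijer. On convergence
properties of piecewise affine systems. \emph{Internat. J. Control}, 80(8), 2007.
\bibitem{Putinar} M.~Putinar. Positive polynomials on compact semi-algebraic sets.
\emph{Indiana Univ. Math. J.}, 42(3), 1993.
\bibitem{Rich} D.~Richardson. Some undecidable problems involving elementary functions of a
real variable. \emph{J. Symbolic Logic}, 33(4), 1968.
\bibitem{RJ} B.~G. Romanchuk and M.~R. James. Characterization of the $L_p$ incremental gain
for nonlinear systems. \emph{IEEE Conf. Decision and Control}, 1996.
\bibitem{RS} B.~G. Romanchuk and M.~C. Smith. Incremental gain analysis of piecewise linear
systems and application to the antiwindup problem. \emph{Automatica}, 35(7), 1999.
\bibitem{TP} A.~R. Teel and L.~Praly. A smooth Lyapunov function from a
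class-$\mathcal{KL}$ estimate involving two positive semidefinite functions.
\emph{ESAIM Control Optim. Calc. Var.}, 5, 2000.
\bibitem{Undec} \emph{Uniform stability of continuous-time switched linear systems is
undecidable}. Preprint, arXiv:2612.44214.
\bibitem{Verhoek} C.~Verhoek, P.~J.~W. Koelewijn, S.~Haesaert and R.~T\'oth. Convex
incremental dissipativity analysis of nonlinear systems. \emph{Automatica}, 150, 2023.
\bibitem{W19} S.~Waitman, P.~Massioni, L.~Bako and G.~Scorletti. Incremental
$\mathcal L_2$-gain stability of piecewise-affine systems with piecewise-polynomial storage
functions. \emph{Automatica}, 107:224--230, 2019.
\bibitem{W16} S.~Waitman, P.~Massioni, L.~Bako, G.~Scorletti and V.~Fromion. Incremental
analysis of nonlinear systems with efficient methods for piecewise-affine systems.
arXiv:1611.08322, 2016.
\bibitem{Wang} Z.~Wang, P.~Seiler, G.~Dullerud and B.~Hu. Scalable incremental robustness
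analysis of neural network feedback systems. arXiv:2609.22576, 2026.
\bibitem{Willems} J.~C. Willems. Dissipative dynamical systems, part I: General theory.
\emph{Arch. Rational Mech. Anal.}, 45(5), 1972.
\bibitem{Zames} G.~Zames. On the input-output stability of time-varying nonlinear feedback
systems, part I. \emph{IEEE Trans. Automat. Control}, 11(2), 1966.
\end{thebibliography}
\end{document}
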